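# A SHARP THRESHOLD FOR STRONG CONVERGENCE OF PRECONDITIONED ALGORITHMS FOR THE SPLIT EQUALITY PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when preconditioning turns the weak convergence of the CQ algorithm for the split equality problem into strong convergence. We consider preconditioners $I\preceq G_n\preceq\kappa I$ with a given $\kappa>1$ and $\|G_{n+1}-G_n\|\le\eta_n$, together with the usual constant, line-search or self-adaptive step sizes. Strong convergence can be achieved for every consistent problem in separable Hilbert spaces and every starting point if and only if $\sum\eta_n=\infty$. Sufficiency is proved by a rule that builds diagonal preconditioners from the iterates and uses no anchor. Necessity is proved on one explicit system of linear inequalities, on which every fixed preconditioner fails for a generic starting point. For step sizes in a standard fixed range, no sequence of preconditioners chosen in advance works for all problems. Finally, if two fixed preconditioners are not proportional modulo Hilbert–Schmidt operators, then each gives strong convergence from all starting points on some problem where the other does not.

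2020 *Mathematics Subject Classification.* 47J25, 65J15, 65K10, 90C25.

*Key words and phrases.* Split equality problem, preconditioning, variable metric, strong convergence, Fejér monotonicity.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [14] is to

$$\text{find } x\in C \text{ and } y\in Q \text{ such that } Ax=By. \tag{1.1}$$

For $B=I$ it is the split feasibility problem of Censor and Elfving [6], whose standard solver is Byrne's CQ algorithm [5]. Put $H=H_1\times H_2$, $S=C\times Q$ and $U(x,y)=Ax-By$. The preconditioned CQ algorithm is

$$u_{n+1}=P_S^{G_n}\big(u_n-\gamma_nG_n^{-1}U^*Uu_n\big), \tag{1.2}$$

where $P_S^{G}$ is the projection onto $S$ for the inner product $\langle G\cdot,\cdot\rangle$.

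The step size can be chosen without knowing $\|U\|$, by a line search [15] or a self-adaptive rule [13]. Preconditioning of the CQ algorithm was studied by Wang, Zhou and Zhou [16]. Guo, Shi, Ling and Chen [10] combined these techniques in two algorithms with a fixed preconditioner and proved weak convergence. Combettes and Vũ [7] developed a general theory for varying metrics. It also gives weak convergence, and strong convergence under additional conditions.

Without preconditioning, strong convergence can fail. This follows from Hundal's example for alternating projections [12], as Xu [17] observed. Earlier examples of this kind are due to Genel and Lindenstrauss [9] and Baillon [1], and recent ones concern the Douglas–Rachford algorithm [4] and FISTA [3]. Each is built for one inner product, so they leave open whether a preconditioner can remove the failure. The usual general remedies change the iteration itself, by adding an anchor [11] or projections onto outer approximations [2].

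In this paper we answer this question for (1.2), with preconditioners that are uniformly equivalent to $I$ and step sizes that are admissible in the sense of Definition 2.1.

1. Any nonsummable allowance for $\|G_{n+1}-G_n\|$ suffices for strong convergence on all consistent problems in separable spaces. The $G_n$ can be diagonal, decreasing and arbitrarily close to $I$ (Theorem 3.1).
2. No summable allowance suffices, even if the $G_n$ are chosen with full knowledge of the problem (Theorem 3.6 and Corollary 3.7). On one explicit problem, every fixed preconditioner fails from a generic starting point (Theorem 3.8).
3. For step sizes in a standard fixed range, no sequence $(G_n)$ chosen in advance works for all problems, however much it varies (Theorem 3.10).
4. The choice of a fixed preconditioner does affect strong convergence. Of two that are not proportional modulo Hilbert–Schmidt operators, neither is better on all problems (Theorem 3.11).

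Our example borrows from [9, 12] the idea of turning a point slowly through successive coordinate planes. Its analysis does not compute any orbit. It uses only a Fejér inequality for approximate solutions and the parallelogram law, and this is why it applies to all preconditioners at once.

Section 2 collects definitions and a basic inequality. Section 3 contains the main results. Section 4 applies them to the two algorithms of [10], and Section 5 concludes.

## 2. Preliminaries

We assume throughout that the solution set $\Omega=S\cap\ker U$ is nonempty. A *preconditioner* is a bounded self-adjoint operator $G$ with $G\succeq mI$ for some $m>0$. We write $\langle u,v\rangle_G=\langle Gu,v\rangle$, $\|u\|_G^2=\langle u,u\rangle_G$ and $\|\cdot\|_n=\|\cdot\|_{G_n}$. With $\Delta_n=u_{n+1}-u_n$, the step (1.2) says that $u_{n+1}\in S$ and

$$\langle G_n\Delta_n+\gamma_nU^*Uu_n,\ z-u_{n+1}\rangle\ge0\qquad\text{for all } z\in S. \tag{2.1}$$

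**Definition 2.1.** The step sizes in (1.2) are *admissible with constant* $\theta\in(0,\frac12]$ if $\inf_n\gamma_n>0$ and, for each $n$, at least one of the following holds:

(a) $\gamma_n\|G_n^{-1}U^*Uu_n\|_n^2\le2(1-\theta)\|Uu_n\|^2$;

(b) $\gamma_n\|U\Delta_n\|^2\le\|\Delta_n\|_n^2$.

Condition (a) covers the self-adaptive steps and, for fixed $G$, all constant steps below $2/\|UG^{-1}U^*\|$. Condition (b) covers line searches of Armijo type.

**Lemma 2.2.** *For admissible step sizes and every $z\in S$,*

$$\|u_{n+1}-z\|_n^2\le\|u_n-z\|_n^2-2\gamma_n\|Uu_n\|\big(\theta\|Uu_n\|-\|Uz\|\big). \tag{2.2}$$

*Proof.* In case (a), nonexpansiveness of the projection bounds the left side by
$$\|u_n-z\|_n^2-2\gamma_n\langle Uu_n,Uu_n-Uz\rangle+\gamma_n^2\|G_n^{-1}U^*Uu_n\|_n^2,$$
and (2.2) follows. In case (b), rewrite (2.1) as
$$\|u_{n+1}-z\|_n^2\le\|u_n-z\|_n^2-\|\Delta_n\|_n^2-2\gamma_n\langle Uu_n,Uu_{n+1}-Uz\rangle .$$
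Since $2\langle Uu_n,Uu_{n+1}\rangle\ge\|Uu_n\|^2-\|U\Delta_n\|^2$, we obtain (2.2) with $\theta=\frac12$, and hence with any smaller $\theta$. □

Thus a step does not move away from any point of $S$ whose residual is much smaller than the current one. We give this property a name.

**Definition 2.3.** A sequence $(u_n)$, with $u_n\in S$ for $n\ge1$, is *$\theta$-Fejér* for $(G_n)$ if
$$\|u_{n+1}-z\|_n\le\|u_n-z\|_n\quad\text{whenever } z\in S \text{ and } \|Uz\|\le\theta\|Uu_n\|.$$

## 3. Main results and convergence analysis

We begin with the positive result. Let $H$ be separable. Fix an orthonormal basis made of vectors of $H_1$ and of $H_2$, and let $\Pi_N$ be the orthogonal projection onto the span of its first $N$ vectors.

**Algorithm 1.** The CQ algorithm with decreasing diagonal preconditioners.

**Step 0.** Choose $u_0\in H$, $\varepsilon\in(0,1]$ and $\eta_n\in[0,1]$ with $\sum\eta_n=\infty$. Set $R_{0,j}=I$ for all $j\ge1$.

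**Step 1.** Set $G_n=I+\varepsilon\sum_{j\ge1}2^{-j}R_{n,j}$ and compute $u_{n+1}$ by (1.2).

**Step 2.** Call $j$ *active at time $n$* if $j\le n$ and $\langle R_{n,j}u_{n+1},u_{n+1}\rangle>2^{-j}$. For each active $j$, take the least $N$ with $\langle R_{n,j}\Pi_Nu_{n+1},u_{n+1}\rangle>2^{-j}$ and set
$$R_{n+1,j}=R_{n,j}(I-\eta_n\Pi_N).$$
For all other $j$ set $R_{n+1,j}=R_{n,j}$. Return to Step 1.

Each $R_{n,j}$ is diagonal with entries in $[0,1]$, and $I-R_{n,j}$ has finite rank. Hence
$$I\preceq G_{n+1}\preceq G_n\preceq(1+\varepsilon)I,\qquad\|G_{n+1}-G_n\|\le\eta_n .$$

**Theorem 3.1.** *With admissible step sizes, the sequence generated by Algorithm 1 converges in norm to a point of $\Omega$.*

*Proof.* Fix $j$ and $z\in\Omega$, and put $E_n=R_{n,j}-R_{n+1,j}\succeq0$. By (2.2) and $G_n-G_{n+1}\succeq\varepsilon2^{-j}E_n$,

$$\|u_{n+1}-z\|_{n+1}^2+2\theta\gamma_n\|Uu_n\|^2+\varepsilon2^{-j}\|E_n^{1/2}(u_{n+1}-z)\|^2\le\|u_n-z\|_n^2. \tag{3.1}$$

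So $(u_n)$ is bounded, $Uu_n\to0$, and every weak cluster point lies in $\Omega$. Since $\sum_n\|E_n^{1/2}z\|^2\le\|z\|^2$, summing (3.1) also gives $\sum_n\langle E_nu_{n+1},u_{n+1}\rangle<\infty$.

If $j$ is active at time $n$, the $n$th term of this series is at least $2^{-j}\eta_n$. Therefore the sum of $\eta_n$ over the times at which $j$ is active is finite. This has two consequences. First, $R_{n,j}$ converges in operator norm to some $R\succeq0$, and $I-R$ is compact. Second, $j$ is inactive at infinitely many times, because $\sum\eta_n=\infty$.

Choose a sequence of inactive times along which $u_{n+1}\rightharpoonup z_j\in\Omega$. Along it, compactness of $I-R$ gives
$$\begin{aligned}\|u_{n+1}-z_j\|^2&=\langle R(u_{n+1}-z_j),u_{n+1}-z_j\rangle+o(1)\\&=\langle Ru_{n+1},u_{n+1}\rangle-\langle Rz_j,z_j\rangle+o(1)\le2^{-j}+o(1).\end{aligned}$$
By (3.1) with $z=z_j$, we have $\|u_m-z_j\|^2\le2\|u_{n+1}-z_j\|^2$ for $m>n$. Hence $\limsup_m\|u_m-z_j\|^2\le2^{1-j}$. As $j$ is arbitrary, $(u_n)$ is a Cauchy sequence, and its limit lies in $\Omega$. □

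**Remark 3.2.** The usual estimates survive. By (3.1), $\sum\gamma_n\|Uu_n\|^2\le\frac{1+\varepsilon}{2\theta}\operatorname{dist}(u_0,\Omega)^2$, and the convergence is linear if $\operatorname{dist}(u_n,\Omega)=O(\|Uu_n\|)$. The projection splits into one onto $C$ and one onto $Q$. If these sets are boxes in the chosen basis, both are the ordinary projections.

The proof needs only that $\|u_{n+1}-z\|_n\le\|u_n-z\|_n$ for $z\in\Omega$ and that weak cluster points lie in $\Omega$. So the same choice of $G_n$ gives norm convergence for any variable metric method with these two properties. Decreasing metrics belong to the class considered in [7].

Next we introduce the problem behind all our negative results.

**Example 3.3.** Let $H_1=H_2=H_3=\ell^2$, with standard basis $(e_k)_{k\ge1}$. Let $C$ be the nonnegative cone, $Q=-C$ and $B=I$.

Enumerate the pairs $(k,i)$ with $k\ge1$ and $1\le i\le2^k$ lexicographically by $j=1,2,\dots$, and call $k$ the *stage* of $j$. Stage $k$ consists of the indices $2^k-1\le j\le2^{k+1}-2$. Put
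$$\varphi_j=\frac{i\pi}{2^{k+1}},\qquad a_j=(\sin\varphi_j)e_k-(\cos\varphi_j)e_{k+1},\qquad w_j=2^{-j^2},\qquad(Ax)_j=w_j\langle a_j,x\rangle .$$
The problem is to solve $x\ge0$, $Ax\le0$. The last index of stage $k$ has $a_j=e_k$, so $\Omega=\{0\}$.

The operator $A$ is Hilbert–Schmidt with $\|A\|\le0.6$, so $\|U\|^2\le2$. The unit vectors $\bar e_k=(e_k,0)\in S$ satisfy $\bar e_k\rightharpoonup0$ and $U\bar e_k\to0$.

In this example, a small move reduces a small residual by a large factor. Put $r_j=w_j/j$.

**Lemma 3.4.** *In Example 3.3, if $u\in S$ and $\|Uu\|\le r_j\|u\|$, then there is $z\in S$ with*
$$\|z-u\|\le\frac7j\|u\|,\qquad\|Uz\|\le2^{-j}r_{j+1}\|u\|.$$

*Proof.* Write $u=(x,y)$ and let $K_j=\{v\in C:\langle a_l,v\rangle\le0\text{ for }l\le j\}$. If $j$ has stage $k$, then $K_j$ consists of those $v\ge0$ for which $v_1=\dots=v_{k-1}=0$ and $(v_k,v_{k+1})$ lies in the sector between the angles $\varphi_j$ and $\pi/2$.

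Since $y\le0$, we have $w_l\langle a_l,x\rangle_+\le|(Uu)_l|$ for every $l$. Therefore
$$\operatorname{dist}(x,K_j)^2=\sum_{l<k}x_l^2+\langle a_j,x\rangle_+^2\le\sum_{l\le j}\langle a_l,x\rangle_+^2\le\frac{\|Uu\|^2}{w_j^2}\le\frac{\|u\|^2}{j^2}.$$
If $j+1$ has stage $k'$, then passing from $K_j$ to $K_{j+1}$ narrows one sector by the angle $\pi2^{-k'-1}\le4/j$. So $\operatorname{dist}(v,K_{j+1})\le4\|v\|/j$ for $v\in K_j$.

Put $x'=P_{K_{j+1}}P_{K_j}x$, $y'=P_QAx'$ and $z=(x',y')$. Then $\|x'\|\le\|x\|$, $\|x'-x\|\le5\|u\|/j$, and
$$\|y'-y\|\le\|Ax'-y\|\le\|Uu\|+\|A\|\|x'-x\|\le4\|u\|/j .$$
This proves the first estimate. Finally $Uz=(Ax')_+$ vanishes in its first $j+1$ coordinates, so $\|Uz\|\le2w_{j+2}\|u\|\le2^{-j}r_{j+1}\|u\|$. □

The next lemma shows that such a move costs only a second-order amount of norm, in any metric. It rests on the identity

$$\|u\|_G^2-2\|u-z\|_G^2=2\|z\|_G^2-\|u-2z\|_G^2. \tag{3.2}$$

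**Lemma 3.5.** *Let $S$ be a cone, let $G_k\succeq I$ and $\|G_{k+1}-G_k\|\le\eta_k$, and let $(u_k)$ be $\theta$-Fejér. Let $z\in S$ and $n\le m$, and suppose that $2\|Uz\|\le\theta\|Uu_k\|$ for $n\le k<m$. Put $\pi_k=\prod_{n\le i<k}(1+\eta_i)$. Then*
$$\pi_m\|u_m\|_m^2\ge\|u_n\|_n^2-2\pi_m^2\|u_n-z\|_n^2 .$$

*Proof.* The squared norms $\|\cdot\|_k^2$ and $\|\cdot\|_{k+1}^2$ differ by a factor of at most $1+\eta_k$. Let $n\le k<m$. The Fejér inequality for $z$ gives
$$\|u_{k+1}-z\|_k^2\le\pi_k\|u_n-z\|_n^2.$$
Put $\Phi_k=\|u_k\|_k^2-2\|u_k-z\|_k^2$. The Fejér inequality for $2z$, together with (3.2), gives
$$\|u_{k+1}\|_k^2-2\|u_{k+1}-z\|_k^2\ge\Phi_k .$$
Passing to the next metric, we obtain
$$(1+\eta_k)\Phi_{k+1}\ge\Phi_k-2\big((1+\eta_k)^2-1\big)\|u_{k+1}-z\|_k^2 .$$
Hence $\pi_{k+1}\Phi_{k+1}\ge\pi_k\Phi_k-2(\pi_{k+1}^2-\pi_k^2)\|u_n-z\|_n^2$. Sum over $k$ and use $\Phi_m\le\|u_m\|_m^2$. □

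**Theorem 3.6.** *For all $\kappa\ge1$, $V\ge0$ and $\theta\in(0,\frac12]$ there is $r>0$ with the following property. In Example 3.3, suppose that*
$$I\preceq G_n\preceq\kappa I,\qquad\sum_n\|G_{n+1}-G_n\|\le V,$$
*and let $(u_n)$ be any $\theta$-Fejér sequence with $u_0\in S$ and $\|Uu_0\|\le r\|u_0\|$. Then*
$$\|u_n\|^2\ge\frac{\|u_0\|^2}{2\kappa e^V}\qquad\text{for all } n.$$

*Proof.* We may assume $u_0\ne0$. Put $\eta_n=\|G_{n+1}-G_n\|$, $\Lambda=e^V$ and $\delta_j=98\kappa\Lambda^2/j^2$. Choose $J$ with
$$\sum_{j\ge J}\delta_j\le\tfrac12,\qquad2^{1-J}\sqrt{2\kappa\Lambda}\le\theta,$$
and let $r=r_J$. We construct times $0=n_J\le n_{J+1}\le\cdots$ with $\|Uu_{n_j}\|\le r_j\|u_{n_j}\|$.

Given $n=n_j$, let $z$ be the point that Lemma 3.4 provides for $u_n$. Let $n_{j+1}$ be the first $m\ge n$ with $\theta\|Uu_m\|<2\|Uz\|$. If there is none, put $n_{j+1}=\infty$ and stop. Since $\|u_n-z\|_n^2\le49\kappa j^{-2}\|u_n\|_n^2$, Lemma 3.5 gives

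$$\Big(\prod_{n\le i<k}(1+\eta_i)\Big)\|u_k\|_k^2\ge(1-\delta_j)\|u_n\|_n^2 \tag{3.3}$$

for every finite $k$ with $n\le k\le n_{j+1}$. If $m=n_{j+1}$ is finite, then (3.3) implies $\|u_n\|\le\sqrt{2\kappa\Lambda}\,\|u_m\|$. Hence
$$\|Uu_m\|\le2^{1-j}\theta^{-1}r_{j+1}\|u_n\|\le r_{j+1}\|u_m\|,$$
and the construction continues.

Multiplying the inequalities (3.3) gives $\Lambda\|u_k\|_k^2\ge\frac12\|u_0\|_0^2$ whenever $k\le n_j$ for some $j$. It remains to see that every $k$ is covered. Otherwise $n_j$ equals a finite $n$ for all large $j$. Then $Uu_n=0$ and so $u_n=0$, contrary to the bound just proved. □

Suppose that such a sequence comes from (1.2) with admissible steps. Then (2.2) with $z=0$ shows that it is bounded and that $Uu_n\to0$. So it converges weakly to $0$, but not in norm unless $u_0=0$. We obtain the threshold.

**Corollary 3.7.** *Fix $\kappa>1$, $\theta\in(0,\frac12]$ and numbers $\eta_n\ge0$. The following are equivalent.*

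*(1) $\sum_n\eta_n=\infty$.*

*(2) For every consistent SEP in separable Hilbert spaces and every $u_0$, the iteration (1.2) converges in norm for some preconditioners with $I\preceq G_n\preceq\kappa I$ and $\|G_{n+1}-G_n\|\le\eta_n$, and some step sizes admissible with constant $\theta$.*

*Proof.* If (1) holds, apply Theorem 3.1 with $\min\{\eta_n,1\}$ in place of $\eta_n$ and $\varepsilon=\min\{\kappa-1,1\}$. If (1) fails, apply Theorem 3.6 with $V=\sum\eta_n$ and $u_0=\bar e_k$ for a large $k$. □

For a fixed preconditioner, failure is the typical behavior.

**Theorem 3.8.** *In Example 3.3, let $G_n=G$ be any fixed preconditioner. For each $\theta\in(0,\frac12]$ there is an open dense set $O_\theta\subseteq H$ such that every $\theta$-Fejér sequence starting in $O_\theta$ satisfies $\inf_n\|u_n\|>0$. Consequently there is a dense $G_\delta$ set of starting points from which (1.2) fails to converge in norm for all admissible step sizes.*

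*Proof.* Scale $G$ so that $I\preceq G\preceq\kappa I$, and take $r$ from Theorem 3.6 with $V=0$. Let $O_\theta$ be the set of all $u$ for which there is $k$ such that $\delta=\langle u,\bar e_k\rangle_G$ is positive and $t=\|u\|_G^2/\delta$ satisfies
$$t\|U\bar e_k\|<\theta\min\Big\{\|Uu\|,\ \frac{r\delta}{2\kappa}\Big\}.$$
This set is open. If $Uu\ne0$ and $s>0$, then $u+s\bar e_k\in O_\theta$ for large $k$, because $\bar e_k\rightharpoonup0$ and $U\bar e_k\to0$. So it is also dense.

Let $u_0\in O_\theta$, with $k,\delta,t$ as above. Let $m$ be the first index with $\theta\|Uu_m\|<t\|U\bar e_k\|$, or $m=\infty$ if there is none. Then $m\ge1$. For finite $n\le m$ we have $\|u_n-t\bar e_k\|_G\le\|u_0-t\bar e_k\|_G$, and therefore
$$2t\langle u_n,\bar e_k\rangle_G\ge2t\delta-\|u_0\|_G^2=t\delta .$$
Thus $\|u_n\|\ge\delta/(2\kappa)$. If $m$ is finite, then $u_m\in S$ and $\|Uu_m\|\le r\|u_m\|$, so Theorem 3.6 applies from time $m$ on.

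For the last statement, intersect the sets $O_{1/p}$, $p\ge2$, and use Baire's theorem. □

**Remark 3.9.** The starting point cannot be chosen before all information on $G$ is given. In any SEP, let $z\in\Omega$ and $Uu_0\ne0$, and let $\Pi$ be the orthogonal projection onto $\mathbb R(u_0-z)$. Then $G=U^*U+I-\Pi$ is a preconditioner with $G(u_0-z)=U^*Uu_0$, so (1.2) with $\gamma_0=1$ gives $u_1=z$. In particular, Corollary 3.7 needs the bound $\kappa$ to be fixed in advance.

Algorithm 1 builds its preconditioners from the iterates. We now show that some dependence on the problem is unavoidable.

**Theorem 3.10.** *Let $H$ be infinite-dimensional, let $I\preceq G_n\preceq\kappa I$ be any given sequence of preconditioners, and let $0<\gamma\le\frac12$. Then there are a consistent SEP with $H_1=H$, $H_2=\{0\}$ and $\|U\|^2\le2$, and a starting point, such that (1.2) does not converge in norm for any step sizes $\gamma_n\in[\gamma,\frac12]$.*

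*Proof.* We embed Example 3.3 so that $G_n$ is almost scalar on the coordinates that still matter at time $n$.

Let $X=\ell^2\times\ell^2$ be the space of the example. Enumerate its standard basis, and let $\Pi_k$ project onto the first $k$ vectors, with $\Pi_0=0$. For $u=(x,y)\in S$ we have $x_l\le\|Uu\|/w_{2^{l+1}-2}$, and $|y_j|\le\|Uu\|+x_l+x_{l+1}$ if $j$ has stage $l$. Hence there are constants $L_k$, with $L_0=0$, such that $\|\Pi_ku\|\le L_k\|Uu\|$ on $S$. Choose $k(n)\to\infty$ with $L_{k(n)}\le(n+1)^{1/8}$.

By a diagonal argument, $H$ contains an orthonormal sequence $(f_i)$ such that, for each $n$, $\langle G_nf_i,f_i\rangle$ tends to some $g_n\in[1,\kappa]$. Since $f_i\rightharpoonup0$, we may pass to a subsequence for which
$$|\langle G_nf_i,f_l\rangle-g_n\delta_{il}|\le2^{-n-i}/i\qquad\text{whenever } l\le i \text{ and } k(n)<i .$$
For each $i$ these are finitely many conditions. Identify the basis of $X$ with $(f_i)$, and extend $U$ by zero on $X^\perp$. The compression $E_n$ of $G_n-g_nI$ to $X$ then satisfies

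$$\|E_nv\|\le\kappa\|\Pi_{k(n)}v\|+2^{1-n}\|v\|. \tag{3.4}$$

Take $u_0=\bar e_k$, with $k$ large and chosen below, and suppose that $(u_n)$ converges in norm. Put $M=\sup\|u_n\|\ge1$ and $F_n=\|Uu_n\|^2$. The constants $c_i$ below depend only on $\kappa$ and $\gamma$.

The steps satisfy Definition 2.1(b), so $(u_n)$ is $\frac12$-Fejér. From (2.1) with $z=u_n$ and (2.2) with $z=0$,
$$F_n-F_{n+1}\ge2\|\Delta_n\|^2,\qquad\gamma F_n\le\|u_n\|_n^2-\|u_{n+1}\|_n^2\le2\kappa M\|\Delta_n\|.$$
Hence $F_n-F_{n+1}\ge c_1F_n^2/M^2$, which gives
$$F_n\le M^2\min\{F_0,\ c_2/(n+1)\}.$$
In particular $u_n\to0$, and $M=\|u_p\|$ for some $p$.

Let $z\in S$ satisfy $\|z\|\le4M$ and $\|Uz\|\le\frac12\|Uu_n\|$. The Fejér inequality reads $\langle G_n\Delta_n,u_{n+1}+u_n-2z\rangle\le0$. Combining it with (3.4) and the bound on $F_n$, we get

$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2+\epsilon_n,\qquad\epsilon_n=c_3M(n+1)^{-3/8}\|\Delta_n\|. \tag{3.5}$$

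The Cauchy–Schwarz inequality and summation by parts give
$$\Big(\sum_n\epsilon_n\Big)^2\le c_4M^2\sum_n(n+1)^{1/2}(F_n-F_{n+1})\le c_4M^4\sum_n\frac{\min\{F_0,\ c_2/(n+1)\}}{(n+1)^{1/2}} .$$
The last series tends to $0$ with $F_0$. Choose $J$ with $98\sum_{j\ge J}j^{-2}\le\frac14$. Then choose $k$ so large that $\|Uu_0\|\le r_J$ and $\sum\epsilon_n\le M^2/4$. This choice does not depend on $M$ or on the steps.

Now construct times $n_j$ as in the proof of Theorem 3.6, with $\theta=\frac12$ and $n_J=p$. Let $z$ be the point chosen at time $n=n_j$. Then $\|2z\|\le4M$, so (3.2) for $G=I$ and (3.5) for $2z$ give
$$\|u_m\|^2\ge\|u_n\|^2-\frac{98M^2}{j^2}-\sum_{n\le i<m}\epsilon_i\qquad\text{for finite } m \text{ with } n\le m\le n_{j+1}.$$
Adding these inequalities shows that $\|u_m\|^2\ge M^2/2$. At $m=n_{j+1}$ it follows that $\|Uu_m\|\le2^{2-j}r_{j+1}M\le r_{j+1}\|u_m\|$, so the construction continues. As before, it covers every $m\ge p$. This contradicts $u_n\to0$. □

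These results might suggest that a fixed preconditioner has no effect on whether all orbits converge strongly. Our last theorem shows that it does.

**Theorem 3.11.** *Let $G$ and $G'$ be preconditioners on $H$ such that $G'-\lambda G$ is not Hilbert–Schmidt for any real $\lambda$. Then there is a consistent SEP with $H_1=H$ and $H_2=\{0\}$ such that:*

*(1) with $G_n=G'$, the iteration (1.2) converges in norm for every starting point and all admissible step sizes;*

*(2) with $G_n=G$, there is a starting point from which it does not converge in norm for any admissible step sizes.*

The hypothesis is symmetric in $G$ and $G'$, and it allows $\|G'-G\|$ to be arbitrarily small.

*Proof.* We add free variables to Example 3.3 that are coupled to it by $G'$ but not by $G$.

Give $H$ the inner product $\langle\cdot,\cdot\rangle_G$. This does not change the iterations or the admissible steps. Now $G=I$, and $G'$ becomes a preconditioner $T$ such that no $T-\lambda I$ is Hilbert–Schmidt.

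There is an orthonormal family $\{f_k,g_k,s_k\}_{k\ge1}$, also pairwise $T$-orthogonal, such that
$$\nu_k=\tfrac12\big(\langle Tf_k,f_k\rangle-\langle Tg_k,g_k\rangle\big)\quad\text{satisfies}\quad\sum\nu_k^2=\infty .$$
Indeed, suppose first that the essential spectrum of $T$ has two points. Choose the vectors one at a time, orthogonal to the earlier ones and their images under $T$, so that $\langle Tf_k,f_k\rangle$ and $\langle Tg_k,g_k\rangle$ tend to these two points. Otherwise some $T-\lambda I$ is compact. Among its eigenvectors with nonzero eigenvalues, take the $g_k$ and $s_k$ from a subfamily whose eigenvalues are square summable, and let the $f_k$ be those outside this subfamily.

Put $e_k=(f_k+g_k)/\sqrt2$ and $p_k=(f_k-g_k)/\sqrt2$, so that $\langle Te_k,p_k\rangle=\nu_k$. Let $X$ be the closed span of the family, and write its elements as
$$u=\sum x_ke_k+\sum y_js_j+\sum q_kp_k.$$
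With $A$ from Example 3.3 and $\omega_k=w_{2^k-2}$ (where $w_0=1$), define
$$S=\{u\in X:x\ge0,\ y\le0\},\qquad Uu=\big(Ax-y,\ (\omega_kq_k)_k\big),$$
and let $U=0$ on $X^\perp$. Then $\Omega=\{0\}$.

With the preconditioner $I$, an orbit that starts in $X$ with $q=0$ keeps $q=0$ and is an orbit of Example 3.3. So (2) follows from Theorem 3.8.

Now use the preconditioner $T$. We need three estimates. First, for $u\in S$,

$$\sum_{l<k}x_l^2+\sum_{l\le k}q_l^2\le\|Uu\|^2/\omega_k^2. \tag{3.6}$$

Second, let $\Pi'_k$ be the orthogonal projection onto the closed span of $\{e_l,p_l:l>k\}$. These vectors enter only rows of $A$ of stage at least $k$, so $\|U\Pi'_k\|\le\omega_k$. For $n\ge1$ take $z=u_{n+1}-\Pi'_k\Delta_n\in S$ in (2.1). By $T$-orthogonality,

$$\|\Pi'_k\Delta_n\|\le\|T^{-1}\|\,\gamma_n\omega_k\|Uu_n\|. \tag{3.7}$$

Third, taking $z=u_{n+1}\pm p_k$ in (2.1) gives

$$|\langle T\Delta_n,p_k\rangle|\le\gamma_n\omega_k\|Uu_n\|. \tag{3.8}$$

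Put $t_n=\sum_{1\le i<n}\gamma_i$, and let $\rho(t)=\|Uu_n\|$ for $t\in[t_n,t_{n+1})$, $n\ge1$. By (2.2) with $z=0$, $\rho\in L^2(0,\infty)$. With $N_k=\omega_k^{-2}$, define
$$\xi_k^2=\int_{N_k}^{2N_k}\rho^2,\qquad\zeta_k=\omega_k\int_0^{2N_k}\rho .$$
Since $N_{k+1}\ge4N_k$, the sequence $(\xi_k)$ is square summable. So is $(\zeta_k)$, by Hardy's inequality $\int_0^\infty(t^{-1}\int_0^t\rho)^2dt\le4\int_0^\infty\rho^2$ and the bound
$$\zeta_k^2\le8\int_{2N_k}^{4N_k}\Big(\frac1t\int_0^t\rho\Big)^2dt .$$

Some point of $[N_k,2N_k]$ has $\rho\le\omega_k\xi_k$. So there is $n_k\ge1$ with $t_{n_k}\le2N_k$ and $\|Uu_{n_k}\|\le\omega_k\xi_k$. Let $(x,y,q)$ be the coordinates of $u_{n_k}$. By (3.6), and by summing (3.7) over $1\le n<n_k$,
$$\sum_{l<k}x_l^2+\sum_{l\le k}q_l^2\le\xi_k^2\to0,\qquad\|\Pi'_ku_{n_k}\|\le\|\Pi'_ku_1\|+\|T^{-1}\|\zeta_k\to0 .$$
Among the coordinates of $x$ and $q$, only $x_k$ remains. Since $\langle Tu_{n_k},p_k\rangle=\nu_kx_k+\langle Tp_k,p_k\rangle q_k$, summing (3.8) gives
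$$|\nu_kx_k|\le|\langle Tu_1,p_k\rangle|+\zeta_k+\|T\|\xi_k .$$
The right side is square summable in $k$, whereas $\sum\nu_k^2=\infty$. Hence $x_k\to0$ along a subsequence of $k$. Along it $x\to0$, $q\to0$ and $\|y\|\le\|Ax\|+\|Uu_{n_k}\|\to0$. Since $\|u_n\|_T$ is nonincreasing by (2.2), the whole sequence tends to $0$. □

## 4. Application to two preconditioning algorithms

We check that both algorithms of [10] are covered, taking their operator $G$ to be a preconditioner in the sense of Section 2.

The first algorithm alternates two steps of the form (1.2). One is chosen by backtracking until $\gamma\|U^*U\Delta\|\le\mu\|\Delta\|$, where $2\mu$ is less than the bottom of the spectrum of $G$. This implies Definition 2.1(b). The other is
$$\gamma=\frac{\beta_n\|Uu\|^2}{2\|G^{-1}U^*Uu\|_G^2},\qquad0<\inf\beta_n\le\sup\beta_n<4,$$
which satisfies Definition 2.1(a). Both step sizes are bounded away from zero. So the interleaved sequence is an iteration (1.2) with admissible steps.

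The second is a projection and contraction method, based on [8]. Let $\mu\in(0,1)$ and $\lambda\in(0,2)$, and write $D=G^{-1}$. From $u=u_n$ it computes $v=P_S^G(u-\alpha DU^*Uu)$, with $\alpha$ found by backtracking until $\alpha\|DU^*U(u-v)\|_G\le\mu\|u-v\|_G$. It then sets
$$d=u-v-\alpha DU^*U(u-v),\qquad\rho=\frac{\langle u-v,d\rangle_G+\alpha\|Uv\|^2}{\|d\|_G^2},$$
$$u_{n+1}=P_S^G(u-\lambda\rho\alpha DU^*Uv).$$
If $d=0$, then $u$ is a solution and we continue the sequence as a constant.

**Lemma 4.1.** *Let $\theta=(2-\lambda)(1-\mu)/4$. The second algorithm satisfies (2.2) with $\gamma_n=\lambda\rho\alpha$ for every $z\in S$ with $\|Uz\|\le\theta\|Uu_n\|$, and these $\gamma_n$ are bounded away from zero.*

*Proof.* The projection defining $v$ gives $\alpha\langle Uv,U(u_{n+1}-v)\rangle\ge\langle d,u_{n+1}-v\rangle_G$. Hence
$$\alpha\langle Uv,Uu_{n+1}-Uz\rangle\ge\langle d,\Delta_n\rangle_G+\rho\|d\|_G^2-\alpha\|Uv\|\|Uz\| .$$
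The projection defining $u_{n+1}$ gives
$$\|u_{n+1}-z\|_G^2\le\|u-z\|_G^2-\|\Delta_n\|_G^2-2\lambda\rho\alpha\langle Uv,Uu_{n+1}-Uz\rangle .$$
Combining these and completing the square in $\Delta_n$, we obtain
$$\|u_{n+1}-z\|_G^2\le\|u-z\|_G^2-\lambda\rho\big[(2-\lambda)\rho\|d\|_G^2-2\alpha\|Uv\|\|Uz\|\big].$$
The line search yields $\langle u-v,d\rangle_G\ge(1-\mu)\|u-v\|_G^2\ge(1-\mu)\alpha\|U(u-v)\|^2$. Put $s=\|U(u-v)\|+\|Uv\|\ge\|Uu\|$. Then $\rho\|d\|_G^2\ge(1-\mu)\alpha s^2/2$, so the bracket is at least
$$2\alpha s(\theta s-\|Uz\|)\ge2\alpha\|Uu\|(\theta\|Uu\|-\|Uz\|).$$
Finally $\rho\ge(1-\mu)/(1+\mu)^2$, and the line search accepts every $\alpha\le\mu/\|UDU^*\|$. □

**Corollary 4.2.** *(1) For every preconditioner $G$ and all parameters as above, both algorithms of [10] converge weakly but not strongly on Example 3.3, from an open dense set of starting points.*

*(2) Replace $G$ by the operators $G_n$ of Algorithm 1, performing Step 2 after each of the two steps of the first algorithm (with $\mu<\frac12$), and after each iteration of the second. Then both converge in norm to a solution of every consistent SEP in separable Hilbert spaces.*

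*Proof.* Both algorithms generate $\theta$-Fejér sequences and satisfy (2.2) for $z\in\Omega$, with steps bounded away from zero. This gives weak convergence to $0$ in Example 3.3, and (1) follows from Theorem 3.8. For (2), the lower bounds on the steps are uniform because $I\preceq G_n\preceq2I$. So (3.1) holds, and the proof of Theorem 3.1 applies. □

## 5. Conclusion

For uniformly bounded and coercive preconditioners and admissible step sizes, the CQ algorithm can be made strongly convergent on all consistent problems in separable spaces exactly when the preconditioners are allowed infinite total variation. Arbitrarily small diagonal adjustments, computed from the iterates, are then enough. A fixed preconditioner can repair particular problems, but none repairs Example 3.3. In particular, the weak convergence theorems of [10] cannot be improved to strong convergence by any choice of $G$.

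One case remains open. We do not know whether two preconditioners that are proportional modulo Hilbert–Schmidt operators always give strong convergence from all starting points on the same problems.
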